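# Minimax High-Probability Regret for Nonparametric Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constants, the smallest regret that can be guaranteed with probability $1-\delta$ in the $K$-armed contextual bandit with Lipschitz mean rewards. Let $\ell=\log(5/\delta)$. For $d$-dimensional contexts with density bounded below and margin exponent $\alpha\le d$, this regret is

$$T\Big(\frac KT\Big)^{\frac{1+\alpha}{2+d}}+T\Big(\frac{K\ell}{T}\Big)^{\frac{1+d}{2+2d-\alpha}} .$$

The second exponent appears to be new. We prove matching upper and lower bounds, with and without the density assumption. With no margin assumption, the rate is $K^{\frac1{2+d}}T^{\frac{1+d}{2+d}}+\sqrt{KT\ell}$, and it is attained without knowing $d$. This improves the bound $K\sqrt{\log T\log(TK/\delta)}\,T^{\frac{1+d}{2+d}}$ of Guan and Jiang (2018) in each of $K$, $T$ and $\delta$. We then give an algorithm that knows neither $d$ nor $\alpha$ and comes within a factor $\log^3T$ of all these rates. Finally, we extend the margin-free bound to infinitely many arms.

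## Introduction

In a multi-armed bandit (Robbins 1952), a learner repeatedly selects one of $K$ arms and sees only the reward of that arm. In the contextual version, the mean rewards depend on a context revealed before each choice. Nonparametric models ask only that this dependence be smooth.

Most guarantees for such models concern expected regret. A policy is often run only once, however, so the regret of the actual run matters. Guan and Jiang (2018) address this with a nearest-neighbor UCB rule. Their main theorem states that, with probability at least $1-\delta$, the regret is

$$O\Big(K\sqrt{\log T\log(TK/\delta)}\;T^{\frac{1+d}{2+d}}\Big),$$

where $d$ is the ambient dimension or the dimension of a manifold containing the contexts.

Faster rates are known under a margin condition with exponent $\alpha$ (Perchet and Rigollet 2013; Reeve, Mellor, and Brown 2018; Suk and Kpotufe 2021). The usual way to make such a rate hold with high probability is to make all local confidence intervals valid at once. This gives regret of order $T(K\log(T/\delta)/T)^{(1+\alpha)/(2+d)}$, in which every neighborhood pays the full price of the confidence level.

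We show that this is wasteful whenever $\alpha<d$, and we find the correct price. Our algorithm allows many local intervals to fail. The evidence it demands in a neighborhood grows with the regret that an error there would cause, and a joint tail inequality controls the total damage. For example, take $K=2$, $d=2$ and $\alpha=1$. Regret $O(\sqrt T)$ can then be guaranteed if and only if $\log(1/\delta)=O(T^{1/6})$. At that confidence level, simultaneous intervals give $T^{7/12}$, and the bound of Guan and Jiang exceeds $T^{5/6}$.

We first treat arbitrary context sequences and then margin conditions. Next we prove the lower bounds and show how to adapt to unknown $d$ and $\alpha$. We end with infinite action spaces.

## Setup

There are $K\ge2$ arms, and the contexts lie in a separable metric space $(\mathcal X,\rho)$ of diameter at most $1$. The sequence $x_1,\dots,x_T$ is fixed or drawn before play begins. In round $t$ the learner sees $x_t$, pulls arm $I_t$ and receives $f_{I_t}(x_t)+\xi_t$. Let $\mathcal F_t$ be generated by all the contexts and by the arms and rewards of the rounds before $t$.

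**Assumption 1** (Lipschitz means). Each $f_a:\mathcal X\to[0,1]$ is $1$-Lipschitz.

**Assumption 2** (Sub-Gaussian noise). $E[e^{\lambda\xi_t}\mid\mathcal F_t,I_t]\le e^{\lambda^2/2}$ for all real $\lambda$.

These two assumptions hold throughout. The model of Guan and Jiang reduces to this one, given upper bounds on the range, the noise level and the Lipschitz constant $L$: rescale the rewards and take $\rho=\min\{1,L|x-x'|\}$.

Write $f^*=\max_af_a$, and fix an optimal arm $a_t^*$ at each $x_t$. The gap $\Delta_a=f^*-f_a$ is $2$-Lipschitz. Let $\gamma(x)$ be the smallest positive gap at $x$, or $\infty$ if there is none. We set $\ell=\log(5/\delta)$ and $r_j=2^{-j}$. We assume $K\ell\le T$, since otherwise our upper bounds are trivial. The letters $c,C$ denote positive constants that depend only on the constants and exponents in the assumptions, and never on $K$, $T$ or $\delta$.

We group rounds using a cover tree (Beygelzimer, Kakade, and Langford 2006).

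**Definition 1** (Cells). A cell is a set of rounds with a level $j\ge0$ and a center.

- Round $1$ opens a cell with center $x_1$ at every level.
- If $x_t$ repeats an earlier context, then $t$ joins all the cells of that round.
- Otherwise, let $j$ be the largest level that has a center within $r_j$ of $x_t$. Round $t$ joins the cell of one such center and all its ancestors. At each level above $j$ it opens a new cell with center $x_t$.

Write $B_j(t)$ for the level-$j$ cell containing $t$. The parent of $B_{j+1}(t)$ is $B_j(t)$.

The cells form nested partitions of the rounds and depend only on the contexts. Centers at level $j$ are more than $r_j$ apart. The center of a level-$j$ cell is within $r_j$ of the centers of its children, and every context is a center at all large levels. Hence the contexts of a level-$j$ cell are within $2r_j$ of its center and within $4r_j$ of each other.

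For a cell $B$, let $N_t(B)$ count its rounds up to and including $t$, and put $|B|=N_T(B)$. Consider the rounds of $B$ before $t$ in which arm $a$ was pulled. Let $n_t(B,a)$ be their number, $\widehat f_t(B,a)$ their average reward and $S_t(B,a)$ their total noise. For $B=B_j(t)$ and $n_t(B,a)\ge1$,

$$\Big|\widehat f_t(B,a)-f_a(x_t)-\frac{S_t(B,a)}{n_t(B,a)}\Big|\le4r_j. \tag{1}$$

Define

$$W_\lambda(B,a)=\max_{1\le t\le T+1}\big[\lambda S_t(B,a)-2\lambda^2n_t(B,a)\big]\ge0 .$$

Samples are chosen adaptively and are shared between levels. The next lemma shows that these variables can nevertheless be treated as independent exponentials.

**Lemma 1** (Joint tails). Fix the contexts, a real $b\ne0$ and a finite set of cell–arm pairs. For a pair $v=(B,a)$ at level $j$, put $W_v=W_{br_j}(B,a)$. Let $Z$ be a standard exponential variable. For any algorithm and any nondecreasing functions $g_v\ge0$,

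$$E\prod_vg_v(W_v)\le\prod_vE\,g_v(Z).$$

*Proof.* Fix thresholds $w_v\ge0$ and put $\lambda_v=br_j$. Let $\tau_v$ be the first $t$ with $\lambda_vS_t(v)-2\lambda_v^2n_t(v)\ge w_v$. Set $\chi_{v,t}=1\{t\in B,\ I_t=a,\ t<\tau_v\}$, which is determined by $\mathcal F_t$ and $I_t$.

In any round, at most one pair per level has $\chi_{v,t}=1$. The $\lambda_v$ are geometric across levels, so $(\sum_v\lambda_v\chi_{v,t})^2\le4\sum_v\lambda_v^2\chi_{v,t}$. Assumption 2 therefore gives

$$E\exp\Big(\sum_{t\le T}\sum_v\chi_{v,t}(\lambda_v\xi_t-2\lambda_v^2)\Big)\le1 .$$

If $W_v\ge w_v$ for all $v$, the exponent is at least $\sum_vw_v$. So this event has probability at most $\prod_ve^{-w_v}$, which proves the lemma for indicators of half-lines. The general case follows from $g(w)=\int_0^\infty1\{g(w)>y\}\,dy$ and Tonelli's theorem. ∎

## Regret Analysis For Multiscale UCB

> **Algorithm 1** (Multiscale UCB)
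>
> 1. Parameters: $\delta$ and $\eta>0$.
> 2. Let $\phi(u)=4\log(e+u)$ and $\beta_j(N)=\phi(Nr_j^2/K)+\min\{\ell,\ \eta r_jN\}$.
> 3. In round $t$, call level $j$ *ready* for arm $a$ if $r_j^2\,n_t(B_j(t),a)\ge\beta_j(N_t(B_j(t)))$.
> 4. Let $U_t(a)$ be the minimum of $\widehat f_t(B_j(t),a)+7r_j$ over the ready levels, or $+\infty$ if there are none.
> 5. Pull an arm maximizing $U_t(a)$.

Only levels with $4^j\le T$ can be ready. In the second term of $\beta_j$, the quantity $r_jN$ is the regret that an error of size $r_j$ could have caused in the cell so far. The algorithm demands $\eta$ units of evidence for each unit of that regret, up to the cap $\ell$.

Like Guan and Jiang, we bound the random quantity

$$R_T=\sum_{t=1}^T\Delta_{I_t}(x_t).$$

**Assumption 3** (Dimension). For $0<r\le1$, any set of points of $\mathcal X$ that are more than $r$ apart has size at most $C_dr^{-d}$.

**Theorem 1** (Regret without a margin). Under Assumption 3, run Algorithm 1 with $\eta=\sqrt{\ell/(KT)}$. For every context sequence, with probability at least $1-\delta$,

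$$R_T\le C\Big(K^{\frac1{2+d}}T^{\frac{1+d}{2+d}}+\sqrt{KT\ell}\Big).$$

**Remark 1.** The algorithm does not use $d$, and no density is assumed. The confidence level affects only the constant as long as $\ell\le(T/K)^{d/(2+d)}$.

We derive Theorem 1 from a bound that holds for each instance. Say that a gap has *scale* $i$ if it lies in $(40r_i,80r_i]$. Every positive gap has exactly one scale. Define:

- $G_i$, the set of rounds $t$ in which some arm has a gap of scale $i$ at $x_t$;
- $\mathcal P_i$, the set of pairs $(B_i(t),a)$ for which $\Delta_a(x_t)$ has scale $i$;
- $M_{i,j}$, the number of level-$j$ cells that meet $G_i$;
- $H(r)$, the number of rounds with $\gamma(x_t)\le90r$.

None of these depends on the noise or on the arms pulled.

**Theorem 2** (Instance bound). Fix the contexts and $\epsilon\in(0,1]$. With $i$ ranging over the scales with $r_i\ge\epsilon$, let

$$A=\sum_i\frac K{r_i}\sum_{k\ge0}e^{-2^k}M_{i,i+k},\qquad Q=\sum_i\sum_{(B,a)\in\mathcal P_i}\frac{\beta_i(|B|)}{r_i}.$$

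There is a universal constant $C$ such that, with probability at least $1-4e^{-\ell}$, Algorithm 1 satisfies

$$R_T\le C\big(\epsilon H(\epsilon)+A+Q+\ell/\epsilon+\ell/\eta\big).$$

*Proof.* The scale of a round is the scale of $\Delta_{I_t}(x_t)$. Rounds whose scale has $r_i<\epsilon$ cost at most $80\epsilon H(\epsilon)$ in total. Call any other round of scale $i$ *optimistic* if $U_t(a_t^*)\ge f^*(x_t)-3r_i$, and *pessimistic* otherwise.

*Step 1: optimistic rounds.* Let $v=(B,a)=(B_i(t),I_t)\in\mathcal P_i$. If level $i$ is ready for $a$, then (1) gives

$$f^*(x_t)-3r_i\le U_t(a)\le f_a(x_t)+S_t(v)/n_t(v)+11r_i .$$

Hence $S_t(v)\ge3r_in_t(v)$, and so $r_i^2n_t(v)\le W_{r_i}(v)$. If level $i$ is not ready, then $r_i^2n_t(v)<\beta_i(|B|)$.

Each such round increases $n_t(v)$. So $v$ accounts for at most $(2\beta_i(|B|)+W_{r_i}(v))/r_i^2$ of them, and the optimistic rounds cost at most $160Q+80Y$, where $Y=\sum_i\sum_{v\in\mathcal P_i}W_{r_i}(v)/r_i$. By Lemma 1,

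$$Ee^{\epsilon Y/2}\le\prod_i\prod_{v\in\mathcal P_i}\Big(1-\frac{\epsilon}{2r_i}\Big)^{-1}\le e^{\epsilon Q}.$$

Thus $Y\le2Q+2\ell/\epsilon$ with probability at least $1-e^{-\ell}$.

*Step 2: a pessimistic round forces a large deviation.* By (1), some level $j$ is ready for $a_t^*$ and satisfies $-S_t(v)/n_t(v)>3r_i+3r_j$, where $v=(B_j(t),a_t^*)$. Put $k=(j-i)_+$, so that $2^kr_j=\max\{r_i,r_j\}$. Write $W^{(k)}(v)$ for $W_\lambda(v)$ with $\lambda=-2^{k/2}r_j$. Then

$$W^{(k)}(v)\ge(3\cdot2^{3k/2}-2\cdot2^k)\,r_j^2n_t(v)\ge2^{3k/2}\beta_j(N_t(B_j(t)))=:w_{tjk}.$$

Let $c_{tjk}$ be the largest $r_i\ge\epsilon$ with $t\in G_i$ and $(j-i)_+=k$, or $0$ if there is none. Both $c_{tjk}$ and $w_{tjk}$ are deterministic, and $c_{tjk}\le2^kr_j$. The pessimistic rounds cost at most $80$ times

$$\sum_{t,j,k}c_{tjk}\,1\{W^{(k)}(B_j(t),a_t^*)\ge w_{tjk}\}, \tag{2}$$

where $j$ ranges over the levels with $4^j\le T$.

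*Step 3: a deterministic sum.* Write $\phi_{tj}=\phi(N_t(B_j(t))r_j^2/K)$ and

$$\mu_k=\sum_{t,j}c_{tjk}\exp(-2^{3k/2}\phi_{tj}/2).$$

Since $\phi\ge4$, the exponential is at most $e^{2-2^{k+1}}e^{-\phi_{tj}/2}$. For a level-$j$ cell $B$,

$$\sum_{t\in B}e^{-\phi_{tj}/2}\le\sum_{N\ge1}(e+Nr_j^2/K)^{-2}\le\frac K{er_j^2}.$$

Therefore, with $k=(j-i)_+$ in the middle expression,

$$\sum_k\mu_k\le\sum_{i,j}M_{i,j}\,\frac{Kr_i}{r_j^2}\,e^{1-2^{k+1}}\le2A .$$

For $j\le i$, the last inequality uses $M_{i,j}\le M_{i,i}$, which holds because the cells are nested. For $j>i$ it uses $4^ke^{1-2^k}\le2$.

*Step 4: capped terms.* Call a term of (2) *capped* if $\eta r_jN_t(B_j(t))\ge\ell$. For such a term, $w_{tjk}\ge2^{3k/2}\phi_{tj}+\ell$. By Lemma 1, the capped terms have total expectation at most $2Ae^{-\ell}$. By Markov's inequality, their sum is at most $2A$ with probability at least $1-e^{-\ell}$.

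*Step 5: uncapped terms.* Fix $k$. For $v=(B,a)$ at level $j$, let $D_v(w)$ be the sum of $c_{tjk}1\{w\ge w_{tjk}\}$ over the uncapped $t\in B$ with $a_t^*=a$.

A nonzero term requires $N_t(B)\le w/(2^{3k/2}\eta r_j)$, and the values $N_t(B)$ for $t\in B$ are distinct positive integers. Hence $D_v(w)\le2^{-k/2}w/\eta$. With $\theta=2^{k/2}\eta/2$, this says $\theta D_v(w)\le w/2$. Using $e^y\le1+ye^y$, we get

$$Ee^{\theta D_v(Z)}\le1+\theta E\big[D_v(Z)e^{Z/2}\big]=1+2\theta\sum_tc_{tjk}e^{-w_{tjk}/2},$$

where the sum is over the rounds that appear in $D_v$.

Lemma 1 now gives $E\exp(\theta\sum_vD_v(W^{(k)}(v)))\le e^{2\theta\mu_k}$. So, with probability at least $1-e^{-\ell-k}$, the uncapped terms with this $k$ sum to at most $2\mu_k+2^{1-k/2}(\ell+k)/\eta$. Summing over $k$ gives $4A+C\ell/\eta$.

The failure probabilities add up to $e^{-\ell}(2+\sum_{k\ge0}e^{-k})<4e^{-\ell}$. ∎

We now evaluate this bound. For exponents $\alpha,z\ge0$, set

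$$h=\Big(\frac KT\Big)^{\frac1{2+\alpha+z}},\qquad s=\Big(\frac{K\ell}T\Big)^{\frac1{2+\alpha+2z}},\qquad\epsilon=\max\Big\{h,\Big(\frac{K\ell}T\Big)^{\frac1{2+\alpha}}\Big\},$$

$$\mathfrak R=Th^{1+\alpha}+Ts^{1+\alpha+z}.$$

These quantities satisfy

$$Kh^{-1-z}=Th^{1+\alpha},\qquad K\ell s^{-1-z}=\sqrt{K\ell Ts^\alpha}=Ts^{1+\alpha+z},\qquad\frac{K\ell}\epsilon\le T\epsilon^{1+\alpha}\le\mathfrak R. \tag{3}$$

The last inequality holds because $\frac{1+\alpha}{2+\alpha}\ge\frac{1+\alpha+z}{2+\alpha+2z}$.

**Definition 2** (Regular sequence). A context sequence is *$(\alpha,z)$-regular* if $M_{i,i+k}\le C2^{kd}r_i^{-z}$ for all $i,k\ge0$, and $H(r)\le CTr^\alpha$ for all $r\in[\epsilon,1]$.

**Lemma 2.** On an $(\alpha,z)$-regular sequence, Algorithm 1 with $\eta=\ell/(Ts^{1+\alpha+z})$ has $R_T\le C\mathfrak R$ with probability at least $1-4e^{-\ell}$.

*Proof.* Apply Theorem 2. By (3), the terms $\epsilon H(\epsilon)$, $\ell/\epsilon$ and $\ell/\eta$ are at most $C\mathfrak R$, and so is $A\le CKh^{-1-z}$. It remains to bound $Q$.

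If $(B,a)\in\mathcal P_i$, the contexts of $B$ are within $4r_i$ of each other, so

$$32r_i<\Delta_a(x_t)\le88r_i\quad\text{for all }t\in B. \tag{4}$$

In particular, the $M_{i,i}$ cells that occur in $\mathcal P_i$ have total size at most $H(r_i)$.

For the first term of $\beta_i$, use $\phi(u)\le C(1+u^p)$ with $p=1/(4+2\alpha+2z)$. Hölder's inequality over these cells gives

$$\sum_B\phi(|B|r_i^2/K)\le CM_{i,i}+CM_{i,i}^{1-p}\big(H(r_i)r_i^2/K\big)^p\le Cr_i^{-z}(r_i/h)^{1/2}.$$

Multiplying by $K/r_i$ and summing over $r_i\ge\epsilon\ge h$ gives at most $CKh^{-1-z}$.

For the second term of $\beta_i$, split the scales at $s$. Those with $r_i>s$ contribute at most $\sum_iK\ell M_{i,i}/r_i\le CK\ell s^{-1-z}$. Those with $\epsilon\le r_i\le s$, if there are any, contribute at most $\eta\sum_i\sum_{\mathcal P_i}|B|$. By (4), each pair $(t,a)$ is counted here for at most two values of $i$, and only if $\gamma(x_t)\le90s$. This contribution is therefore at most $2\eta KH(s)\le CK\ell s^{-1-z}$. Now apply (3). ∎

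*Proof of Theorem 1.* Level-$j$ centers are more than $r_j$ apart, so $M_{i,j}\le C_dr_j^{-d}$. Also $H\le T$. Every sequence is thus $(0,d)$-regular. Apply Lemma 2, noting that $Ts^{1+d}=\sqrt{KT\ell}$. ∎

## Contextual Bandits on Manifolds With a Margin

In this section and the next two, the contexts are i.i.d. with law $P$.

**Assumption 4** (Margin). $P(\gamma(x)\le y)\le C_\alpha y^\alpha$ for all $y>0$.

**Assumption 5** (Mass). Every closed ball of radius $r\le1$ centered in the support of $P$ has mass at least $c_dr^d$.

We consider two classes of problems.

- The *strong class* satisfies Assumptions 4 and 5 with $0\le\alpha\le d$. For it we set $z=d-\alpha$.
- The *weak class* satisfies Assumptions 3 and 4 with $\alpha\ge0$. For it we set $z=d$.

The manifold model of Guan and Jiang satisfies Assumptions 3 and 5. Indeed, on a compact $d$-dimensional submanifold of $\mathbb R^D$ with condition number $1/\tau$, a ball of radius $r\le\tau/4$ about any of its points cuts out volume at least $cr^d$, where $c$ depends only on $d$ (Niyogi, Smale, and Weinberger 2008, Lemma 5.3). Bounded volume then gives Assumption 3, and a density bounded below gives Assumption 5. No constant depends on $D$.

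**Theorem 3** (Regret with a margin). In either class, Algorithm 1 with $\eta=\ell/(Ts^{1+\alpha+z})$ satisfies, with probability at least $1-\delta$,

$$R_T\le C\mathfrak R=CT\Big[\Big(\frac KT\Big)^{\frac{1+\alpha}{2+\alpha+z}}+\Big(\frac{K\ell}T\Big)^{\frac{1+\alpha+z}{2+\alpha+2z}}\Big].$$

**Remark 2.** For the strong class this is the rate in the abstract. The first term dominates exactly when

$$\ell\le(T/K)^{\frac{z(1+z)}{(1+\alpha+z)(2+\alpha+z)}}.$$

So whenever $z>0$, a failure probability that is exponentially small in a power of $T/K$ costs only a constant factor.

*Proof.* By Lemma 2, it suffices to show that the sequence is $(\alpha,z)$-regular with probability at least $1-e^{-\ell}$.

In the weak class, the bound on $M_{i,j}$ follows from Assumption 3. In the strong class, let $j\ge i$ and take the balls of radius $r_j/2$ about the centers of the level-$j$ cells that meet $G_i$. These balls are disjoint. Each lies within $2.5r_i$ of a context with a gap of scale $i$, and hence inside $\{\gamma\le90r_i\}$. Almost surely, then, $M_{i,j}\,c_d(r_j/2)^d\le C_\alpha(90r_i)^\alpha$, as required.

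The variable $H(r)$ is binomial with mean at most $CTr^\alpha$, and $Ee^{H(r)}\le e^{2EH(r)}$. For $r\ge\epsilon$, we therefore have $H(r)\le2EH(r)+Tr^\alpha$ except with probability $e^{-T\epsilon^\alpha}$. Moreover $T\epsilon^\alpha\ge K\ell/\epsilon^2\ge\ell+\epsilon^{-2}$. A union bound over the at most $1+\log_2(1/\epsilon)$ dyadic values $r_i\ge\epsilon$ costs at most $e^{-\ell}$. Monotonicity of $H$ covers the other values of $r$. ∎

## Lower Bounds

**Theorem 4** (Matching lower bound). Let $d\ge1$ be an integer. Consider either class on $[0,1]^d$ with the sup metric, standard Gaussian noise and constants $C_d=2^d$, $c_d=2^{-d}$, $C_\alpha=2d8^\alpha$. There are $c,C>0$ such that, if $\delta\le2^{-10}$ and $T\ge CK\ell$, then every algorithm has an instance in the class on which

$$\Pr(R_T\ge c\,\mathfrak R)>\delta .$$

In the strong class with $\alpha\le1$, the contexts can be taken uniform on the cube.

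**Remark 3.** Theorems 1 and 3 are thus optimal in $K$, $T$ and $\delta$ jointly. In classification under a margin condition, the confidence term of the excess risk has the dimension-free exponent $\frac{1+\alpha}{2+\alpha}$ (Koltchinskii 2006). Our exponent is strictly smaller when $\alpha,z>0$. The reason is that a bandit algorithm must pay to check every region in which a single error would exceed its regret budget.

*Proof.* *Step 1: instances.* For an integer $n$, put $u=1/(4n)$ and $q=n^{-\alpha-z}$. Divide $[0,1]^d$ into $n^d$ equal cubes with centers $y_m$, and let

$$\psi_m(x)=\min\{u,\ (2u-\rho(x,y_m))_+\}.$$

The *core* of cube $m$ is the set where $\psi_m=u$. We use $M=\lceil n^z\rceil$ of the cubes and mean rewards of the form

$$f_a=\tfrac12+\sum_{m\le M}\omega_{a,m}\psi_m,\qquad\omega_{a,m}\in\{0,\tfrac12,1\}.$$

These satisfy Assumption 1. The law $P$ is one of the following.

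1. For the strong class with $\alpha\le1$, it is uniform on $[0,1]^d$.
2. For the strong class with $\alpha>1$, it is uniform on the union of all $n^d$ cores.
3. For the weak class, it spreads mass $q$ uniformly on each core and puts the rest at the origin.

In every case, each set $\{\psi_m>0\}$ has mass $q$, and each core has the same mass $p\in[2^{-d}q,q]$.

Assumption 3 is clear, and so is Assumption 5 in case 1. In case 2, $P$ is a product measure, so it suffices to show that a one-dimensional ball centered in the support has mass at least $r/2$. If $r\le2/n$, its mass is at least $2\min\{r,1/(2n)\}\ge r/2$. If $r>2/n$, its mass is at least $\lfloor rn\rfloor/n\ge r/2$ by periodicity.

To check the margin, put $\psi=\sum_{m\le M}\psi_m$. Then $\{\gamma\le y\}\subseteq\{0<\psi\le2y\}$, and $P(\psi>0)=Mq\le2(4u)^\alpha$. This settles the case $2y\ge u$. If $2y<u$, the set $\{0<\psi\le2y\}$ is null in cases 2 and 3. In case 1 it fills a fraction $1-(1-y/u)^d\le d(y/u)^\alpha$ of each cube used. So Assumption 4 holds.

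It now suffices to treat the two terms of $\mathfrak R$ separately. We take $n=\lceil1/h\rceil$ for the first and $n=\lceil1/s\rceil$ for the second. In both cases $Tp\ge16$ once $T/(K\ell)$ is large enough.

*Step 2: the first term.* Draw arms $a_1,\dots,a_M$ independently and uniformly, and set $\omega_{a,m}=1\{a=a_m\}$. Fix $m$ and the arms of the other cubes. Let $\mathbb P_a$ be the law of the game when $a_m=a$, and $\mathbb P_0$ its law with bump $m$ removed. Then

$$\sum_a\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le u^2qT/2\le K/32 .$$

The context $x_t$ is independent of the earlier rounds. Pinsker's inequality applied to those rounds, followed by Jensen's inequality, gives

$$\frac1K\sum_a\mathbb P_a(I_t=a\mid x_t\in\text{core }m)\le\frac1K+\frac18\le\frac34 .$$

Let $Y$ count the rounds in which $x_t$ lies in some core $m\le M$ and $I_t\ne a_m$. Then $EY\ge TMp/4$. Since $Y$ is at most a binomial variable with mean $TMp\ge1$, we have $EY^2\le2(TMp)^2$. By the Paley–Zygmund inequality, $Y\ge TMp/8$ with probability at least $1/128>\delta$. The same then holds for some fixed choice of $a_1,\dots,a_M$. On this event, $R_T\ge uY\ge cTh^{1+\alpha}$.

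*Step 3: the second term.* The base instance has $\omega_{1,m}=1/2$ for all $m$, and its other coefficients are zero. For $a\ne1$, alternative $(m,a)$ changes $\omega_{a,m}$ to $1$. Set

$$R=\min\Big\{\frac{uTp}{20},\ \frac{M(K-1)\ell}{25u}\Big\},\qquad v=\frac{8R}{M(K-1)} .$$

By (3), $R\ge cTs^{1+\alpha+z}$. Suppose for contradiction that $\Pr(R_T\ge R)\le\delta$ on all these instances.

Let $V_{m,a}=\sum_t\psi_m(x_t)1\{I_t=a\}$. Under the base law $\mathbb P_0$, we have $R_T=\frac12\sum_m\sum_{a\ne1}V_{m,a}$. So some pair $(m,a)$ has $E_0[V_{m,a}1\{R_T<R\}]\le v/4$. Fix this pair and let $\mathbb P_1$ be the law under its alternative. With $\xi_t$ denoting the noise under the base instance, put

$$\Sigma=\sum_t\psi_m(x_t)1\{I_t=a\}\xi_t,\qquad V'=\sum_t\psi_m(x_t)^21\{I_t=a\}\le uV_{m,a}.$$

Let $\mathcal E$ be the event that all three of the following hold.

- $V_{m,a}\le v$. Under $\mathbb P_0$, this fails with probability at most $\delta+1/4$.
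- Core $m$ is visited at least $Tp/2$ times. By Chebyshev's inequality, this fails with probability at most $1/4$.
- $-\Sigma-V'/2\le\log8$. Since $E_0e^{-\Sigma-V'/2}=1$, this fails with probability at most $1/8$.

Thus $\mathbb P_0(\mathcal E)\ge1/4$. On $\mathcal E$ we have $d\mathbb P_1/d\mathbb P_0=e^{\Sigma-V'/2}\ge e^{-uv}/8$. Also on $\mathcal E$, the regret in the alternative is at least

$$\tfrac12\Big(\sum_t\psi_m(x_t)-V_{m,a}\Big)\ge\tfrac12(10R-8R)=R.$$

Hence $\delta\ge\mathbb P_1(\mathcal E)\ge e^{-uv}/32$. As $\delta\le2^{-10}$, this gives $uv\ge\ell/3$. But the definition of $R$ gives $uv\le8\ell/25$, a contradiction. ∎

## Adapting to the Dimension and the Margin

For $\alpha>0$, the choice of $\eta$ in Theorem 3 depends on the class. The next algorithm needs no such knowledge. It runs UCB at a low confidence level and occasionally *audits* the arms that look worse. At each scale, audits become rarer as they accumulate.

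> **Algorithm 2** (Audited UCB)
>
> 1. Parameters: $T$, $\delta$. Let $J=\lceil\log_2T\rceil$, $\Lambda=4\log T$, $\bar\ell=\ell+\Lambda$, $F=14J\bar\ell$ and $\Gamma=160J^2F$. Use the levels $0\le j<J$.
> 2. In round $t$, call level $j$ *ready* for arm $a$ if $r_j^2n_t(B_j(t),a)\ge\Lambda$, and *firm* if this quantity is at least $\bar\ell$.
> 3. Let $U_t(a)$ and $\bar U_t(a)$ be the minima of $\widehat f_t(B_j(t),a)+7r_j$ over the ready levels and the firm levels, respectively.
> 4. Let the *leader* $b_t$ maximize $U_t$. Let $L_t$ be the maximum of $\widehat f_t(B_j(t),b_t)-7r_j$ over the levels ready for $b_t$. Empty minima are $+\infty$ and empty maxima are $-\infty$.
> 5. Call $a\ne b_t$ *eligible* if $\bar U_t(a)\ge L_t$. Its *grade* is the least $j$ with $U_t(a)<L_t-7r_j$, if there is one.
> 6. Pull an eligible arm of grade $j$ with probability $1/(2K+r_j^2m_t(j)/\Gamma)$, where $m_t(j)$ counts the earlier pulls of grade $j$. Pull an eligible arm with no grade with probability $1/(2K)$. These pulls are the audits.
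> 7. With the remaining probability, which is at least $1/2$, pull $b_t$.

**Theorem 5** (Adaptive regret). In either class, and for all values of $d$ and $\alpha$ that it allows, Algorithm 2 satisfies $R_T\le C\,\mathfrak R\log^3T$ with probability at least $1-\delta$.

*Proof.* As in Theorem 3, the contexts are $(\alpha,z)$-regular except with probability $e^{-\ell}$. Condition on such a sequence. Since $T\ge4$ and $\epsilon\ge T^{-1/2}$, every scale with $r_i\ge\epsilon$ has $i<J$.

For events $E_t\in\mathcal F_{t+1}$ with $p_t=\Pr(E_t\mid\mathcal F_t)$, each of the inequalities

$$\sum_tp_t\le2\sum_t1_{E_t}+2\bar\ell,\qquad\sum_t1_{E_t}\le2\sum_tp_t+\bar\ell \tag{5}$$

fails with probability at most $e^{-\bar\ell}$. This follows from $E[e^{-1_{E_t}}\mid\mathcal F_t]\le e^{-p_t/2}$ and $E[e^{1_{E_t}}\mid\mathcal F_t]\le e^{2p_t}$.

Below we exclude at most $KTJ+2J^2+3J\le T^4$ events, each of probability at most $e^{-\bar\ell}$. Their total probability is at most $e^{-\ell}$.

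*Step 1: faulty estimates are rarely pulled.* By Lemma 1, we may assume that $W_{-r_j}(v)<\bar\ell$ for every pair $v$ at every level $j<J$. By (1), it follows that $\bar U_t(a)\ge f_a(x_t)$ for all $t$ and $a$.

Call an arm *$i$-faulty* in round $t$ if $|S_t|/n_t>3\max\{r_i,r_j\}$ in the cell $B_j(t)$ for some level $j$ that is ready for it. By (1), an arm $a$ that is not $i$-faulty has these properties:

- $U_t(a)\ge f_a(x_t)-3r_i$;
- if $a=b_t$, then $L_t\le f_a(x_t)+3r_i$;
- if level $i$ is ready for $a$, then $U_t(a)\le f_a(x_t)+14r_i$, and if that level is firm, the same bound holds for $\bar U_t(a)$.

Fix $i$, $j$ and $\lambda=\pm\max\{r_i,r_j\}$. Let $Y$ be the sum of $W_\lambda(v)1\{W_\lambda(v)\ge\Lambda\}$ over the pairs at level $j$. Lemma 1 gives $Ee^{Y/2}\le(1+2e^{-\Lambda/2})^{KT}\le e^2$. So we may assume that $Y\le2\bar\ell+4\le3\bar\ell$.

If the pulled arm is $i$-faulty through the pair $v$, then $W_\lambda(v)\ge\lambda^2n_t(v)\ge\Lambda$ for one of the two signs. For a given $v$ and sign, this happens at most $W_\lambda(v)/r_i^2$ times. So an $i$-faulty arm is pulled at most $6J\bar\ell/r_i^2$ times in all. By (5),

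$$\sum_t\Pr(I_t\text{ is }i\text{-faulty}\mid\mathcal F_t)\le F/r_i^2 . \tag{6}$$

The leader is pulled with probability at least $1/2$. Hence there are at most $3F/r_i^2$ rounds in which $I_t$ or $b_t$ is $i$-faulty.

*Step 2: the number of audits.* Let $m_j$ be the final number of audits of grade $j$. Consider one in which neither $I_t$ nor $b_t$ is $j$-faulty. Then

$$f_{I_t}(x_t)\le U_t(I_t)+3r_j<L_t-4r_j\le f_{b_t}(x_t)-r_j,$$

so this round costs at least $r_j$. Therefore

$$r_j^2m_j\le3F+r_jR_T . \tag{7}$$

Rounds whose scale has $r_i<\epsilon$ cost at most $80\epsilon H(\epsilon)\le C\mathfrak R$. We divide the remaining rounds of each scale $i$ into three types. We use (3) and $\bar\ell\le CJ\ell$ throughout.

*Step 3: rounds in which $I_t$ or $b_t$ is $i$-faulty, or level $i$ is not ready for one of them.* At most $2KM_{i,i}\Lambda/r_i^2$ rounds of $G_i$ pull an arm for which level $i$ is not ready. By (5), the leader is such an arm in at most $8KM_{i,i}\Lambda/r_i^2+4\bar\ell$ rounds of $G_i$. Together with Step 1, the total cost of this type is at most

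$$C(F/\epsilon+\Lambda Kh^{-1-z})\le CJ^2\mathfrak R .$$

*Step 4: other rounds with $L_t<f^*(x_t)-17r_i$.* Level $i$ is ready for the leader, so

$$U_t(a_t^*)\le U_t(b_t)\le L_t+14r_i<f^*(x_t)-3r_i .$$

Thus $a_t^*$ is $i$-faulty, and in particular it is not the leader. It is eligible, because $\bar U_t(a_t^*)\ge f^*(x_t)>L_t$. By (6), it has no grade in at most $2KF/r_i^2$ of these rounds.

If $a_t^*$ has grade $j$, then $U_t(a_t^*)<f^*(x_t)-7r_j$, so it is also $j$-faulty. It is pulled with probability at least $1/(2K+r_j^2m_j/\Gamma)$. By (6) and (7), the number of such rounds is at most

$$\frac{F\,(2K+r_j^2m_j/\Gamma)}{\max\{r_i,r_j\}^2}\le\frac{3KF}{r_i^2}+\frac{FR_T}{\Gamma r_i}.$$

Multiply by $80r_i$ and sum over $i$ and $j$. The total cost of this type is at most

$$CJKF/\epsilon+80J^2FR_T/\Gamma\le CJ^3\mathfrak R+R_T/2 .$$

*Step 5: other rounds with $L_t\ge f^*(x_t)-17r_i$.* The leader has gap at most $20r_i$, so the round is an audit. The properties in Step 1 give $9r_i<L_t-U_t(I_t)\le86r_i$, so its grade lies between $i-3$ and $i$. We count these rounds in two ways.

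First, level $i$ is not firm for $I_t$. Otherwise $\bar U_t(I_t)\le f_{I_t}(x_t)+14r_i<L_t$, and the arm would not be eligible. So there are at most $2KM_{i,i}\bar\ell/r_i^2$ such rounds. The scales with $r_i>s$ therefore cost at most $CK\bar\ell s^{-1-z}\le CJ\mathfrak R$.

Second, for nonempty $G_i$ let $\nu=\lceil\sqrt{K\Gamma|G_i|}/r_i\rceil$. At most $4\nu$ audits of the grades $j\in[i-3,i]$ occur while $m_t(j)<\nu$. In any round, an audit of such a grade with $m_t(j)\ge\nu$ has conditional probability at most $K\Gamma/(r_i^2\nu)$. These probabilities sum to at most $\nu$ over $G_i$. By (5), there are at most $6\nu+\bar\ell$ rounds of this type and scale. Since $|G_i|\le H(r_i)\le CTr_i^\alpha$, the scales with $r_i\le s$ cost at most

$$CJ\sqrt{K\Gamma Ts^\alpha}+C\bar\ell\le CJ^3\mathfrak R .$$

Adding all the contributions gives $R_T\le CJ^3\mathfrak R+R_T/2$, which proves the theorem. ∎

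## Infinite-Armed Bandits

Let the arms form a metric space that can be covered by $C_{d'}u^{-d'}$ balls of radius $u$, for every $u\le1$. Let the mean reward $f(x,a)\in[0,1]$ be $1$-Lipschitz in each argument. Regret is now measured against $\sup_af(x_t,a)$.

**Theorem 6.** Suppose that Assumption 3 holds and $\ell\le T$. Run Algorithm 1, tuned as in Theorem 1, on the centers of such a cover with

$$u=\max\big\{T^{-\frac1{2+d+d'}},\ (\ell/T)^{\frac1{2+d'}}\big\}.$$

For every context sequence, with probability at least $1-\delta$,

$$R_T\le C\Big(T^{\frac{1+d+d'}{2+d+d'}}+\ell^{\frac1{2+d'}}T^{\frac{1+d'}{2+d'}}\Big).$$

**Remark 4.** The corresponding bound of Guan and Jiang is the first term multiplied by $\sqrt{\log T\log(T/\delta)}$.

*Proof.* Restricting to the centers costs at most $Tu$. Their number $K$ satisfies $K/T\le Cu^{2+d}$ and $K\ell/T\le Cu^2$. Theorem 1 therefore bounds the regret against the centers by $CTu$. ∎

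## Related Works

Yang and Zhu (2002) proved consistency for nonparametric contextual bandits. Rigollet and Zeevi (2010) obtained rates under a margin condition for two arms. Perchet and Rigollet (2013) proved the expected regret bound $T(K\log K/T)^{(1+\alpha)/(2+d)}$ for known $d$. Lu, Pál, and Pál (2010) and Slivkins (2014) treat metric spaces of contexts and arms, and the discretization in Theorem 6 is standard in that line of work.

After Guan and Jiang (2018), Reeve, Mellor, and Brown (2018) gave a nearest-neighbor rule that adapts to $d$ and $\alpha$ in our strong class. Suk and Kpotufe (2021) treat essentially our weak class, also under covariate shift. Their confidence parameter enters through $T(K\log(K/\delta)/T)^{(1+\alpha)/(2+\alpha+d)}$. Zhao et al. (2025) allow unbounded contexts. These works bound the expected regret up to logarithmic factors, and the exponent of $T$ in the first term of $\mathfrak R$ is due to this literature. To our knowledge, the second term has not appeared before for $\alpha,z>0$, as either an upper or a lower bound.

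Without a margin, an additive confidence term can already be derived from Exp4.P (Beygelzimer et al. 2011). Applied to piecewise constant policies on a grid tuned to $d$, it gives $T(K\log K/T)^{1/(2+d)}+\sqrt{KT\ell}$. Theorem 1 removes the $\log K$ and the need to know $d$. That derivation gains nothing from a margin.

Several ingredients come from other bandit problems. The term $\phi$ is a local form of the MOSS exploration rate (Audibert and Bubeck 2009; Degenne and Perchet 2016). Simchi-Levi, Zheng, and Zhu (2022; 2023) showed that polynomially enlarged bonuses make the regret light-tailed, and the second term of $\beta_j$ is a capped, per-cell version of their idea. The audits of Algorithm 2 resemble inverse-gap weighting (Abe and Long 1999; Foster and Rakhlin 2020).

The bump instances in Theorem 4 follow Audibert and Tsybakov (2007) and Rigollet and Zeevi (2010). Step 3 of its proof adapts the least-explored-arm argument behind the $\sqrt{KT\log(1/\delta)}$ lower bound (Gerchinovitz and Lattimore 2016; Lattimore and Szepesvári 2020, Chapter 17). Ma, Cai, and Wei (2026) use a similar averaging over bumps to trade regret against the length of confidence intervals. Ma, Verchand, and Samworth (2024) and Bongole et al. (2025) develop general lower bound methods for minimax quantiles.

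## Conclusion

We have identified the minimax high-probability regret of Lipschitz contextual bandits under a margin condition, up to constants that do not depend on $K$, $T$ or $\delta$. The confidence level enters through a separate term whose exponent depends on both the dimension and the margin. A multiscale UCB rule attains this rate, and an audited variant attains it within $\log^3T$ without knowing either exponent.

Both algorithms take $\delta$ and a Lipschitz bound as inputs, and the analysis requires that the contexts do not react to the learner. We leave open whether adaptation to $\alpha$ is possible with no logarithmic loss.

## References

- Abe, N., and Long, P. 1999. Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Audibert, J.-Y., and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. *COLT*.
- Audibert, J.-Y., and Tsybakov, A. 2007. Fast learning rates for plug-in classifiers. *Annals of Statistics* 35.
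- Beygelzimer, A.; Kakade, S.; and Langford, J. 2006. Cover trees for nearest neighbor. *ICML*.
- Beygelzimer, A.; Langford, J.; Li, L.; Reyzin, L.; and Schapire, R. 2011. Contextual bandit algorithms with supervised learning guarantees. *AISTATS*.
- Bongole, R.; Zamani, A.; Oechtering, T.; and Skoglund, M. 2025. Risk level dependent minimax quantile lower bounds for interactive statistical decision making. arXiv:2510.05808.
- Degenne, R., and Perchet, V. 2016. Anytime optimal algorithms in stochastic multi-armed bandits. *ICML*.
- Foster, D., and Rakhlin, A. 2020. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Gerchinovitz, S., and Lattimore, T. 2016. Refined lower bounds for adversarial bandits. *NIPS*.
- Guan, M., and Jiang, H. 2018. Nonparametric stochastic contextual bandits. *AAAI*. arXiv:1801.01750.
- Koltchinskii, V. 2006. Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics* 34.
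- Lattimore, T., and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.
- Lu, T.; Pál, D.; and Pál, M. 2010. Contextual multi-armed bandits. *AISTATS*.
- Ma, T.; Verchand, K.; and Samworth, R. 2024. High-probability minimax lower bounds. arXiv preprint.
- Ma, W.; Cai, T. T.; and Wei, Y. 2026. Optimal regret–inference tradeoffs in bandits: A geometric characterization. arXiv:2612.06557.
- Niyogi, P.; Smale, S.; and Weinberger, S. 2008. Finding the homology of submanifolds with high confidence from random samples. *Discrete & Computational Geometry* 39.
- Perchet, V., and Rigollet, P. 2013. The multi-armed bandit problem with covariates. *Annals of Statistics* 41.
- Reeve, H.; Mellor, J.; and Brown, G. 2018. The $k$-nearest neighbour UCB algorithm for multi-armed bandits with covariates. *ALT*.
- Rigollet, P., and Zeevi, A. 2010. Nonparametric bandits with covariates. *COLT*.
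- Robbins, H. 1952. Some aspects of the sequential design of experiments. *Bulletin of the AMS* 58.
- Simchi-Levi, D.; Zheng, Z.; and Zhu, F. 2022. A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969.
- Simchi-Levi, D.; Zheng, Z.; and Zhu, F. 2023. Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341.
- Slivkins, A. 2014. Contextual bandits with similarity information. *JMLR* 15.
- Suk, J., and Kpotufe, S. 2021. Self-tuning bandits over unknown covariate-shifts. *ALT*.
- Yang, Y., and Zhu, D. 2002. Randomized allocation with nonparametric estimation for a multi-armed bandit problem with covariates. *Annals of Statistics* 30.
- Zhao, P.; Fan, R.; Wang, S.; Shen, L.; Zhang, Q.; Ke, Z.; and Zheng, T. 2025. Contextual bandits for unbounded context distributions. *ICML*. arXiv:2408.09655.
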